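# THE COST OF EXCLUDING A SADDLE POINT BY DETERMINISTIC DERIVATIVE-FREE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramson showed that polling along an orthonormal basis and its negatives rules out saddle points whose Hessian has negative trace. We ask what it costs to rule out any other saddle point. The answer is governed by the number $r$ of Hessian eigenvalues that lie between zero and their mean.

Consider, in large dimension $n$, any bounded spectrum that is prescribed to a fixed tolerance and has a sufficiently negative eigenvalue. A deterministic method needs $\Omega(nr)$ function values to descend from the saddle of a quadratic with that spectrum, and $O(n(1+r))$ values suffice. The two bounds count $r$ with different multiples of the tolerance.

These costs accumulate over a run. Suppose that the Hessian is bounded and Lipschitz, and that the normalized optimality gap $T$ lies between a constant and $e^{cn}$. Finding an approximately stationary point that avoids the prescribed spectrum, together with its variants in which $d=O(\log T+\log^2n)$ eigenvalues are set to zero, takes $\Omega(n(1+r)T)$ and $O(n(1+r+d)T)$ evaluations. Constants depend on the tolerance and on the Hessian bound, which is fixed and sufficiently large. In this regime the approximate trace condition costs $\Theta(nT)$, while the same condition on any fixed proper fraction of the smallest eigenvalues costs $\Theta(n^2T)$.

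**Key words.** derivative-free optimization, pattern search, saddle points, second order optimality conditions, evaluation complexity, lower bounds

## 1. Introduction

We study deterministic methods that use only function values to treat the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ has a bounded and Lipschitz continuous Hessian. These include generalized pattern search (GPS) with any deterministic search step, as well as interpolation and finite-difference methods.

The first order theory of GPS goes back to Torczon [18]. Abramson [1] observed that a poll along an orthonormal basis and its negatives also controls the diagonal of the Hessian, and hence its trace. Thus $2n$ evaluations per iteration exclude every saddle point whose eigenvalues have a negative sum.

Later work obtained the full second order condition from dense sets of directions [2] or from approximations of the whole Hessian [3, 12]. Such an approximation takes order $n^2$ evaluations, as in the finite-difference method of Cartis, Gould, and Toint [6]. Doikov and Grapiglia [8] reuse it over several steps, with a curvature guarantee that weakens as the reuse grows. On the negative side, Dragomir, Jiang, Sun, and Boumal [9] exhibit a saddle that deterministic methods cannot pass without order $n$ gradients or Hessian-vector products.

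These results do not say which saddle points are the expensive ones. Our purpose is to settle this spectrum by spectrum. If the Hessian has eigenvalues $\lambda_1,\dots,\lambda_n$ with mean $\bar\lambda$, the relevant number is

$$r=\#\{i:\ 0\le\lambda_i\le\bar\lambda\}.\tag{1.2}$$

For bounded spectra in large dimension, Theorem 4.6 shows that leaving the saddle costs $nr$ evaluations. This holds up to constant factors, the price $O(n)$ of a poll, and a fixed tolerance in the eigenvalues and in the endpoints in (1.2). The saddles treated in [1] have $r=0$, because the interval is empty. Many saddles with positive trace also have $r=0$, and they are just as cheap. Every order of cost between $n$ and $n^2$ occurs.

Theorem 5.5 shows that a method can be made to pay this price once per unit of normalized decrease. Here the dimension must be at least logarithmic in the optimality gap, and polylogarithmically many eigenvalues may be set to zero.

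The upper bound sorts the coordinates by the second differences from one poll, and runs a short power iteration from the first few. Starting an eigensolver at the smallest diagonal entries is customary with Davidson's method [7]. What we prove is that $O(1+r)$ such starts suffice, and that no deterministic method does essentially better.

The lower bounds use resisting oracles [16]. Their main new ingredient is a linear algebra result, Lemma 4.4, which finds a matrix with a nearly prescribed spectrum in an arbitrary subspace of suitable codimension. Its determinant potential is in the spirit of Forster's normalization [11]. We then chain many saddles together. Chained constructions are standard for first order stationarity [5], and hierarchical ones have recently lowered the dimension that they require [10, 20]. Ours shares that recursive idea, but must also control the Hessian at every stationary point that the method can reach.

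Randomized methods are outside our scope. They can find negative curvature from a random starting vector [15, 21], and our lower bounds do not apply to them. A different cost of determinism, concerning first order stationarity under a curvature trace bound, is studied in [17]. We also do not seek the best dependence on the Hessian bound or the tolerance.

Section 2 defines the model and the algorithm, and Section 3 collects the known results that we use. Section 4 treats one saddle point, and Section 5 treats complete runs. Section 6 concludes.

**Notation.** The space $\mathbb S^n$ of real symmetric matrices has inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and associated norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes Euclidean and operator norms. A *spectrum* is a vector $\lambda$ with $\lambda_1\le\dots\le\lambda_n$. Its mean is $\bar\lambda$, and $\lambda(H)$ is the spectrum of $H$. We use Weyl's inequality $\|\lambda(A)-\lambda(B)\|_\infty\le\|A-B\|$, and the fact that sorting two vectors does not increase their $\ell_\infty$ distance. For smooth $f$, put $[f]_k=\sup_x\|D^kf(x)\|$, using the norm of multilinear forms. Constants never depend on a dimension.

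## 2. The Model and the Algorithm

A *method* evaluates $f$ exactly at a sequence of points. Each point, and the output, is an arbitrary function of the values already seen. Only evaluations are counted.

For $\kappa,T\ge1$, let $\mathcal F(n,\kappa,T)$ consist of the $C^2$ functions on $\mathbb R^n$ satisfying

$$\|\nabla^2f(x)\|\le\kappa,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\|x-y\|,\qquad f(0)-\inf f\le T.$$

We seek points with $\|\nabla f(x)\|\le1$. This is only a choice of units. Given a Hessian bound $\ell$, a Hessian Lipschitz constant $L$, a gap $\Gamma$, and a gradient tolerance $\epsilon$, one passes to $L^{1/2}\epsilon^{-3/2}f(x_0+(\epsilon/L)^{1/2}x)$. Then $T=L^{1/2}\Gamma\epsilon^{-3/2}$, curvature is measured in units of $\sqrt{L\epsilon}$, and $\kappa=\ell/\sqrt{L\epsilon}$.

**DEFINITION 2.1.** *For a spectrum $\lambda$ and $\eta>0$, let*

$$r_\eta(\lambda)=\#\{i:\ -\eta\le\lambda_i\le\bar\lambda+\eta\}.$$

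**DEFINITION 2.2.** *The escape cost $\operatorname{Esc}_\eta(\lambda)$ is the least $N$ for which some method has the following property. For every $H\in\mathbb S^n$ with $\|\lambda(H)-\lambda\|_\infty\le\eta$, one of its first $N$ evaluations of $\frac12x^THx$ is negative.*

**DEFINITION 2.3.** *Let $U$ be a set of spectra. The exclusion cost $N(U)$ is the least number of evaluations with which some method returns, for every $f\in\mathcal F(n,\kappa,T)$, a point $x$ satisfying*

$$\|\nabla f(x)\|\le1\qquad\text{and}\qquad\lambda(\nabla^2f(x))\notin U.$$

Our algorithm uses standard differences with a small spacing $h$. Write $H=\nabla^2f(x)$. The values at $x$ and $x\pm he_i$ give the gradient with error at most $\sqrt n\,h^2/6$, and each $H_{ii}$ with error at most $h$. For a unit vector $v$, the quotient

$$\frac{f(x+he_i+hv)-f(x+he_i)-f(x+hv)+f(x)}{h^2}$$

is an average of $e_i^T\nabla^2f\,v$ over points within $2h$ of $x$. Hence any product $Hv$ costs at most $2n+2$ evaluations and has error at most $2\sqrt n\,h\|v\|$.

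Given $0<\eta\le1$ and an integer $r\ge0$, set

$$k=\left\lceil\frac{12\kappa(1+r)}\eta\right\rceil,\qquad j_*=\left\lceil\frac{4\kappa}\eta\log\frac{192\kappa^2}{\eta^2}\right\rceil.\tag{2.1}$$

> Start at $x=0$ and repeat the following steps.
>
> 1. **Poll.** Evaluate $f$ at $x$ and $x\pm he_i$. Form estimates $g$ of $\nabla f(x)$ and $\hat H_{ii}$ of $H_{ii}$.
> 2. **Gradient step.** If $\|g\|\ge3/4$, replace $x$ by $x-g/\kappa$ and return to Step 1.
> 3. **Candidates.** If $k\le n$, select the $k$ indices with the smallest $\hat H_{ii}$. For each, compute $\big((\kappa I-H)/(\kappa+\eta)\big)^{j_*}e_i$ by differences and normalize it, discarding zero vectors. If $k>n$, estimate all of $H$, and take a unit eigenvector for the least eigenvalue of the estimate as the only candidate.
> 4. **Curvature step.** If $f(x\pm\eta w)\le f(x)-\eta^3/12$ for some candidate $w$ and some sign, move to that point. Otherwise stop and return $x$.

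FIG. 2.1. *Sorted poll search.*

The iterates are not confined to a mesh, so this algorithm is not itself an instance of GPS.

## 3. Existing Results

We first recall the result that motivates this work.

**THEOREM 3.1** ([1, Theorem 5.9]). *Suppose that GPS has bounded iterates on (1.1), and that $f$ is $C^2$ near the limit $\hat x$ of a refining subsequence. If the poll directions along that subsequence infinitely often include a fixed orthonormal basis and its negatives, then $\operatorname{tr}\nabla^2f(\hat x)\ge0$.*

The lower bound relies on three probabilistic results. In this section $C$ is an absolute constant and $g_1,g_2,\dots$ are independent standard Gaussian variables. A centered random vector $\xi$ is called *$\sigma$-subgaussian* if $\mathbb P(|t^T\xi|\ge u)\le2e^{-u^2/\sigma^2}$ for all unit vectors $t$ and all $u>0$.

**THEOREM 3.2** ([14, Theorem 5.17]). *If $O$ is uniform on $SO(q)$ and $F$ is $L$-Lipschitz in the Frobenius norm, then*

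$$\mathbb P\big(F(O)\ge\mathbb EF(O)+u\big)\le e^{-(q-2)u^2/(24L^2)}.$$

**THEOREM 3.3** (Talagrand; see [19, Section 8.6]). *If $\xi\in\mathbb R^m$ is $\sigma$-subgaussian and $\mathcal T\subset\mathbb R^m$ is bounded, then*

$$\mathbb E\sup_{t\in\mathcal T}t^T\xi\le C\sigma\,\mathbb E\sup_{t\in\mathcal T}\sum_kt_kg_k.$$

**THEOREM 3.4** (Bandeira, Boedihardjo, and van Handel [4]). *Let $A_1,\dots,A_m\in\mathbb S^q$, where $q\ge2$. Let $a^2=\|\sum_kA_k^2\|$, and let $v^2$ be the norm of the Gram matrix $(\langle A_k,A_l\rangle)$. Then*

$$\mathbb E\Big\|\sum_kg_kA_k\Big\|\le2a+C(av)^{1/2}(\log q)^{3/4}.$$

The norm of $\sum_k\xi_kA_k$ is a supremum of linear functions of $\xi$. The last two theorems therefore combine as follows.

**COROLLARY 3.5.** *If the Gram matrix of $A_1,\dots,A_m\in\mathbb S^q$ is at most $I$ and $\xi$ is $\sigma$-subgaussian, then*

$$\mathbb E\Big\|\sum_k\xi_kA_k\Big\|\le C\sigma\Big(\Big\|\sum_kA_k^2\Big\|^{1/2}+(\log q)^{3/2}\Big).$$

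## 4. Escaping One Saddle Point

We begin by noting that a coordinate poll alone cannot improve on Theorem 3.1.

**EXAMPLE 4.1.** *Suppose that $\lambda_1<0\le\bar\lambda$. By Horn's theorem [13], some $H$ with spectrum $\lambda$ has every diagonal entry equal to $\bar\lambda$. Coordinate search on $\frac12x^THx$, started at the origin, never moves.*

### 4.1. The Upper Bound

An unsuccessful poll still indicates where to look. The first lemma is a statement about matrices only.

**LEMMA 4.2.** *Let $0<\eta\le1\le\kappa$, $\|H\|\le\kappa$, and $r_\eta(\lambda(H))\le r$. Suppose that $k\le n$ in (2.1), and that $|\hat H_{ii}-H_{ii}|\le\eta/4$ for all $i$. Let $P_-$ be the spectral projector for the eigenvalues below $-\eta$. Then one of the $k$ indices with the smallest $\hat H_{ii}$ satisfies*

$$\|P_-e_i\|^2\ge\frac\eta{12\kappa}.$$

*Proof.* Let $\mathcal I$ be the set of these indices, and let $\bar\lambda=\operatorname{tr}H/n$. The average of $\hat H_{ii}$ over $\mathcal I$ is at most its average over all indices. Hence the average of $H_{ii}$ over $\mathcal I$ is at most $\bar\lambda+\eta/2$.

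Let $P_0$ be the spectral projector for $[-\eta,\bar\lambda+\eta]$, so that $\operatorname{tr}P_0\le r$. Eigenvalues belonging to neither projector exceed $\bar\lambda+\eta$, and so

$$H\succeq(\bar\lambda+\eta)I-3\kappa(P_-+P_0).$$

Averaging the diagonal entries over $\mathcal I$ gives

$$\frac1k\sum_{i\in\mathcal I}\|P_-e_i\|^2\ge\frac\eta{6\kappa}-\frac rk\ge\frac\eta{12\kappa}.\qquad\blacksquare$$

**LEMMA 4.3.** *Let $f$ have a 1-Lipschitz Hessian, and let $H=\nabla^2f(x)$ satisfy $\|H\|\le\kappa$, $\lambda_1(H)<-\eta$, and $r_\eta(\lambda(H))\le r$. If $h$ is sufficiently small in terms of $n,\kappa,\eta$, then Step 3 produces a unit vector $w$ with $w^THw\le-\eta/2$.*

*Proof.* If $k>n$, the estimate of $H$ is symmetric and has error at most $2nh\le\eta/4$. The candidate then has Rayleigh quotient at most $\lambda_1(H)+\eta/2$.

Suppose that $k\le n$, and take $i$ from Lemma 4.2. Put $M=(\kappa I-H)/(\kappa+\eta)$ and $v=M^{j_*}e_i$. On the range of $P_-$ the eigenvalues of $M$ exceed one, so $\|v\|^2\ge\eta/(12\kappa)$. The component $v_+$ of $v$ belonging to eigenvalues of $H$ above $-3\eta/4$ satisfies

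$$\|v_+\|^2\le\Big(1-\frac\eta{8\kappa}\Big)^{2j_*}\le\frac{\eta^2}{192\kappa^2}.$$

Consequently,

$$\frac{v^THv}{\|v\|^2}\le-\frac{3\eta}4+2\kappa\frac{\|v_+\|^2}{\|v\|^2}\le-\frac{5\eta}8.$$

Since $\|M\|\le2$, the computed vector differs from $v$ by at most $(2+2\sqrt n\,h)^{j_*}-2^{j_*}$. Together with the lower bound on $\|v\|$, this shows that the Rayleigh quotient changes by at most $\eta/8$ for small $h$. ∎

One pass through Steps 1–4 uses $O(nkj_*)$ evaluations, which is at most $C(\kappa,\eta)\,n(1+r)$.

### 4.2. The Lower Bound

We now show that each eigenvalue near the mean allows a matrix to imitate a multiple of the identity on order $q$ arbitrary linear measurements, where $q$ is its size.

**LEMMA 4.4.** *For $K,\eta>0$ there are $c>0$ and $q_0$ with the following property. Let $q\ge q_0$, and let $\lambda\in[-K,K]^q$ be a spectrum with mean $a$. Suppose that $s\le q/2$ and that at least $s$ entries satisfy $|\lambda_i-a|\le\eta$. Then for every subspace $\mathcal L\subset\mathbb S^q$ of dimension at most $cqs$, there is $H\in\mathbb S^q$ with*

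$$H-aI\perp\mathcal L,\qquad\|\lambda(H)-\lambda\|_\infty\le2\eta.$$

*Proof.* Let $S_1,\dots,S_m$ be an orthonormal basis of $\mathcal L$; the case $m=0$ is trivial. Let $\gamma\in(0,1)$ be a constant to be fixed below, and put $c=\gamma/\log(1+1/\gamma)$.

*Step 1: removing heavily measured directions.* For a subspace $V\subset\mathbb R^q$ with orthogonal projector $\Pi$, let $G_V$ be the Gram matrix of the matrices $\Pi S_k\Pi$. Then $0\preceq G_V\preceq I$. Choose $V$ to minimize

$$\log\det(\gamma I+G_V)+\gamma q\operatorname{codim}V.\tag{4.1}$$

A minimizer exists by compactness. Comparison with $\mathbb R^q$ gives

$$t:=\operatorname{codim}V\le\frac{m\log(1+1/\gamma)}{\gamma q}\le s.$$

Write $G=G_V$ and $R=(\gamma I+G)^{-1/2}$, and define

$$A_k=\Pi S_k\Pi,\qquad B_k=\sum_lR_{kl}A_l.$$

The Gram matrix of the $B_k$ is $RGR\preceq I$. We claim that

$$\sum_kB_k^2\preceq\gamma qI.\tag{4.2}$$

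Let $v\in V$ be a unit vector, and let $\Pi'$ project onto $V'=V\cap v^\perp$. The map $A\mapsto\Pi'A\Pi'$ is an orthogonal projection of $\mathbb S^q$. Hence $G_{V'}=G-D$, where $D$ is the Gram matrix of the matrices $A_k-\Pi'A_k\Pi'$. By concavity of $\log\det$,

$$\begin{aligned}\log\det(\gamma I+G_{V'})-\log\det(\gamma I+G)&\le-\operatorname{tr}(RDR)\\&=-\sum_k\|B_k-\Pi'B_k\Pi'\|_F^2\\&\le-\sum_k\|B_kv\|^2.\end{aligned}$$

The last step uses $\Pi'v=0$. Minimality in (4.1) now gives $\sum_k\|B_kv\|^2\le\gamma q$. Since $B_k=\Pi B_k\Pi$, this proves (4.2).

*Step 2: a random matrix with nearly the right spectrum.* Remove from $\lambda$ exactly $t$ entries that lie within $\eta$ of $a$. The mean $a'$ of the remaining entries satisfies $|a'-a|\le t\eta/(q-t)\le\eta$.

Let $\Lambda$ be the traceless diagonal matrix formed from the remaining numbers $\lambda_i-a'$. Define $X$ to be zero on $V^\perp$ and $O\Lambda O^T$ on $V$, where $O$ is a uniform rotation of $V$. Then

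$$\|\lambda(aI+X)-\lambda\|_\infty\le\eta.\tag{4.3}$$

Rotation invariance gives $\mathbb EX=0$. For fixed $S$, the function $O\mapsto\langle X,S\rangle$ is $4K\|S\|_F$-Lipschitz. Also $\dim V\ge q/2$, and the Gram matrix of the $B_k$ is at most $I$. By Theorem 3.2, the vector $\xi=(\langle X,B_k\rangle)_k$ is therefore $CK/\sqrt q$-subgaussian.

*Step 3: correcting the measurements.* Put $\zeta=\gamma R\xi$ and

$$Y=\sum_k\xi_kB_k,\qquad Z=\sum_k\zeta_kS_k.$$

The vectors of inner products of $X$, $Y$, and $Z$ with $S_1,\dots,S_m$ are $R^{-1}\xi$, $GR\xi$, and $\gamma R\xi$, respectively. Since $R^{-1}=(G+\gamma I)R$, we have $X-Y-Z\perp\mathcal L$.

Because $\|\gamma R\|\le\sqrt\gamma$, the vector $\zeta$ is $CK\sqrt{\gamma/q}$-subgaussian. Bessel's inequality gives

$$\sum_k\|S_kv\|^2=\sum_j\sum_k(e_j^TS_kv)^2\le q$$

for every unit vector $v$, so $\|\sum_kS_k^2\|\le q$. Applying Corollary 3.5 to $Z$, and to $Y$ with (4.2), yields

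$$\mathbb E(\|Y\|+\|Z\|)\le CK\big(\sqrt\gamma+q^{-1/2}(\log q)^{3/2}\big).$$

Choose $\gamma$ and $q_0$ so that the right side is at most $\eta$. For some realization, $\|Y+Z\|\le\eta$. By (4.3), the matrix $H=aI+X-Y-Z$ then has the required properties. ∎

The next result reduces an arbitrary spectrum to this case. It selects an initial part of the spectrum whose mean falls within a cluster of the counted eigenvalues.

**PROPOSITION 4.5.** *For $K\ge1$ and $0<\eta\le1$ there are $c\in(0,1]$ and $n_0$ with the following property. For each spectrum $\lambda\in[-K,K]^n$ with $n\ge n_0$, there is $H_0\succeq0$ such that, given any $m\le cn\,r_\eta(\lambda)$ points $z_1,\dots,z_m$, some $H\in\mathbb S^n$ satisfies*

$$\|\lambda(H)-\lambda\|_\infty\le6\eta,\qquad z_i^THz_i=z_i^TH_0z_i\quad(1\le i\le m).$$

*Proof.* We may assume that $r_\eta(\lambda)\ge1$, which forces $\bar\lambda\ge-2\eta$. Put $\mu_i=\lambda_i+2\eta$, so that $\bar\mu\ge0$. Let $\nu$ be the number of negative entries of $\mu$, and let $r'\ge r_\eta(\lambda)$ be the number of entries in $[0,\bar\mu+\eta]$.

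The deviations $\mu_i-\bar\mu$ sum to zero and are at least $-2K$. Hence $(n-\nu-r')\eta\le2K(\nu+r')$, and so $\nu+r'\ge\eta n/(3K)$.

The intervals $[b,b+2\eta]$, where $b\in\{0,\eta,2\eta,\dots\}$ and $b\le\bar\mu$, cover $[0,\bar\mu+\eta]$. There are at most $4K/\eta$ of them. Fix one containing $s'\ge\eta r'/(4K)$ entries. The number $q_1$ of entries not exceeding $b+2\eta$ satisfies

$$q_1\ge\nu+s'\ge\frac{\eta^2n}{12K^2}.\tag{4.4}$$

Let $a_q$ be the mean of $\mu_1,\dots,\mu_q$, and take the least $q\ge q_1$ with $a_q\ge b$. It exists because $a_n=\bar\mu\ge b$. If $q=q_1$, then $a_q\le b+2\eta$. Otherwise, for large $n$,

$$a_q\le a_{q-1}+2K/q\le b+2\eta.$$

In both cases, at least $s'$ of the first $q$ entries lie within $2\eta$ of $a_q$. Set

$$H_0=a_qI_q\oplus\operatorname{diag}(\mu_{q+1},\dots,\mu_n)\succeq0.$$

Let $\hat z_i$ consist of the first $q$ coordinates of $z_i$. Apply Lemma 4.4 to $(\mu_1,\dots,\mu_q)$, with bound $K+2$, tolerance $2\eta$, the span of the $\hat z_i\hat z_i^T$ as $\mathcal L$, and

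$$s=\min(s',\lfloor q/2\rfloor)\ge s'/3.$$

By (4.4) and the bound on $s'$, its dimension hypothesis holds when $c$ is small. Replacing the first block of $H_0$ by the resulting matrix preserves all $m$ quadratic values. The new spectrum is within $4\eta$ of $\mu$, and hence within $6\eta$ of $\lambda$. ∎

We can now prove the first main result.

**THEOREM 4.6.** *For $K\ge1$ and $0<\eta\le1$ there are $c,C>0$ and $n_0$ such that every spectrum $\lambda\in[-K,K]^n$ with $n\ge n_0$ and $\lambda_1<-2\eta$ satisfies*

$$c\,n\,r_{\eta/6}(\lambda)\ \le\ \operatorname{Esc}_\eta(\lambda)\ \le\ C\,n\,\big(1+r_{3\eta}(\lambda)\big).$$

*Proof.* Suppose that $\|\lambda(H)-\lambda\|_\infty\le\eta$. Then $\|H\|\le K+1$, $\lambda_1(H)<-\eta$, and $r_\eta(\lambda(H))\le r_{3\eta}(\lambda)$. Lemma 4.3 at the origin gives the upper bound.

For the lower bound, take $H_0$ from Proposition 4.5 with tolerance $\eta/6$. Run any method on $\frac12x^TH_0x$ for $\lfloor cn\,r_{\eta/6}(\lambda)\rfloor$ evaluations. All the values are nonnegative. The proposition supplies an admissible $H$ that gives the same values, and therefore the same run. ∎

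**EXAMPLE 4.7.** *Take $\eta=1/4$ and $n$ large. Let $\lambda$ have $s\le n-2$ zero entries, with the others divided equally between $-1$ and $3$. The trace is positive, so coordinate search can stall as in Example 4.1. The escape cost is nevertheless $O(n)$ when $s=0$, and it is $\Theta(ns)$ when $s\ge1$.*

*In contrast, for $\lambda=(-1,1,\dots,1)$ the entries equal to one are within $2/n$ of the mean. They are all counted, and the escape cost is $\Theta(n^2)$. This also shows why (1.2) must be read with a tolerance.*

## 5. Complexity Theorems

Theorem 4.6 leaves open whether information gathered at one saddle can be reused at the next. We now show that, in the worst case, such reuse saves only a constant factor.

### 5.1. The Upper Bound

**THEOREM 5.1.** *Let $0<\eta\le1$, and suppose that every $\mu\in U$ satisfies $\mu_1<-\eta$ and $r_\eta(\mu)\le r$. Then, for all $n$ and all $\kappa,T\ge1$,*

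$$N(U)\le C(\kappa,\eta)\,n(1+r)T.$$

*Proof.* Run the algorithm of Figure 2.1, with $h$ small enough for Lemma 4.3 and for $\|g-\nabla f(x)\|\le1/4$. A gradient step decreases $f$ by at least

$$\frac{\|g\|^2}{2\kappa}-\frac{\|g\|}{4\kappa}\ge\frac3{32\kappa}.$$

A curvature step decreases $f$ by at least $\eta^3/12$. The algorithm therefore stops after at most $1+(11\kappa+12\eta^{-3})T$ passes, each costing at most $C(\kappa,\eta)n(1+r)$.

At the output, $\|g\|<3/4$, and so $\|\nabla f(x)\|\le1$. If the spectrum there belonged to $U$, Lemma 4.3 would supply a candidate $w$ with

$$\min_\pm f(x\pm\eta w)\le f(x)-\frac{\eta^3}4+\frac{\eta^3}6.$$

The algorithm would then have continued. ∎

### 5.2. The Lower Bound

We isolate the property of a single stage that the construction needs.

**DEFINITION 5.2.** *A set $\mathcal H\subset\mathbb S^p$ withstands $m$ evaluations if there is a quadratic form $P_0\ge0$ such that, on any $m$ points, $P_0$ agrees with a function $P$ of one of the forms*

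$$P(z)=\tfrac12z^THz\quad(H\in\mathcal H),\qquad P(z)=w^Tz\quad(\|w\|=1).$$

Proposition 4.5 provides such sets. The empty set withstands $p-1$ evaluations: take $P_0=0$ and choose $w$ orthogonal to the points.

Fix $\mathcal H$. A function $f$ on $\mathbb R^p\times\mathbb R^e$, where $e\ge0$, is called *$(\beta,\tau)$-guarded* if

$$\|\nabla f(x)\|\le\tfrac12\ \text{ and }\ f(x)>-\beta\quad\Longrightarrow\quad\|\nabla^2f(x)-H\oplus0\|\le\tau\ \text{ for some }H\in\mathcal H.$$

The next lemma joins two guarded functions by means of a new variable $y$. The second function is placed near a point $y_*$ that the adversary may choose late. For a scale $u$, write

$$\rho(y)=\sqrt{u^2+\|y\|^2}-u.$$

**LEMMA 5.3.** *For each $M\ge1$ there is $C_*\ge2$ with the following property. Let $u\ge6$, $A\in\mathbb R$, and $\|y_*\|\le u^7$. Let $f,g$ be smooth functions on the same space, with*

$$0\le f-g\le Mu^{10},\qquad[f]_1,[g]_1\le Mu^5,\qquad[f]_k,[g]_k\le M\quad(k=2,3).$$

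*There is a smooth function $F(x,y)$, whose value is determined by $f(x)$, $g(x)$, $y$, and the parameters $u,A,y_*$, such that:*

1. *$g(x)+\rho(y)-2u^7\le F(x,y)\le f(x)+\rho(y)$, and $F(x,y)\ge g(x)-u^7$.*
2. *If $f(x)\ge-A$ and $\|y-y_*\|\ge3u^6$, then $F(x,y)=f(x)+\rho(y)$.*
3. *$[F]_k$ exceeds $\max([f]_k,[g]_k)$ by at most $C_*u^4$ for $k=1$, and by at most $C_*/u$ for $k=2,3$.*
4. *If $f$ is $(A+u^9,\tau)$-guarded and $g$ is $(\beta,\tau)$-guarded, then $F$ is $(\beta+u^7-u,\ \tau+C_*/u)$-guarded.*

*Proof.* Fix a smooth nonincreasing function $\omega$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Define

$$\theta(y)=\omega\Big(\frac{\|y-y_*\|}{u^6}-1\Big),\qquad\alpha(y)=\omega\Big(\frac{\|y-y_*\|}{u^6}-2\Big),\qquad\psi(x)=\omega\Big(1+\frac{f(x)+A}{u^9}\Big),$$

and

$$s=1-(1-\psi)(1-\alpha),\qquad b(y)=\rho(y)-\rho(y-y_*)+u^7.$$

Since $\rho$ is 1-Lipschitz, $0\le b\le2u^7$. Put

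$$F=(1-\theta)f+\theta g+\rho(y)-sb.\tag{5.1}$$

Statements 1 and 2 follow directly from this formula.

*Derivatives.* For $1\le k\le3$, we have $[\theta]_k,[\alpha]_k\le Cu^{-6k}$ and $[\rho]_k,[b]_k\le Cu^{1-k}$, with constants independent of the dimension. The chain rule gives $[\psi]_1\le Cu^{-4}$ and $[\psi]_2,[\psi]_3\le Cu^{-8}$, where $C$ now depends on $M$. The same bounds hold for $s$. It follows that

$$[sb]_1\le Cu^3,\qquad[sb]_2,[sb]_3\le C/u.$$

Consider next the terms of $D^k(\theta(g-f))$ in which $\theta$ is differentiated. They are $O(u^4)$ for $k=1$, $O(u^{-2}+u^{-1})$ for $k=2$, and $O(u^{-6})$ for $k=3$. Therefore

$$\big\|D^kF-(1-\theta)D^kf-\theta D^kg\big\|\le\begin{cases}C_*u^4,&k=1,\\ C_*/u,&k=2,3.\end{cases}\tag{5.2}$$

This proves statement 3.

*Stationary points.* Suppose that $\|\nabla F(x,y)\|\le1/2$ and $F(x,y)>-\beta-u^7+u$.

If $s<1$ at this point, then $\alpha<1$ and $\psi<1$. Thus $\theta=0$ nearby, and $f(x)>-A-u^9$. Moreover,

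$$\nabla_xF=\Big(1-(1-\alpha)\,b\,u^{-9}\,\omega'\big(1+(f+A)/u^9\big)\Big)\nabla f.$$

The scalar factor is at least one, so $\|\nabla f(x)\|\le1/2$. The hypothesis on $f$ and (5.2) give the required Hessian estimate.

If $s=1$, then $s$ is at its maximum and $\nabla s=0$. Hence

$$\nabla_yF=\nabla\rho(y-y_*)-(f-g)\nabla\theta.$$

Both $\nabla\rho(y-y_*)$ and $-(f-g)\nabla\theta$ are nonnegative multiples of $y-y_*$. It follows that $\|\nabla\rho(y-y_*)\|\le1/2$, and so $\|y-y_*\|<u$. Near this point $\theta=\alpha=1$, and

$$F=g(x)+\rho(y-y_*)-u^7.$$

Thus $\|\nabla g(x)\|\le1/2$ and $g(x)>-\beta$. The hypothesis on $g$ and (5.2) complete the proof. ∎

Two applications of this lemma will double the number of evaluations withstood, while barely more than doubling the optimality gap. The dimensions used in $J$ doublings are

$$d_j=10+\left\lceil\frac{20\log_2n}{j+10}\right\rceil,\qquad D(n,J)=2\sum_{j=0}^{J-1}d_j.$$

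For $J<n$, summation gives

$$D(n,J)\le22J+60\log^2n.\tag{5.3}$$

**PROPOSITION 5.4.** *For $K\ge1$ and $0<\eta\le1$ there are $\kappa_0,T_0\ge1$ with the following property. Let $n=p+D(n,J)$. Suppose that $\mathcal H\subset\mathbb S^p$ consists of matrices of norm at most $K$ and withstands $m$ evaluations, where $1\le m\le n^2$. For every method there is $f\in\mathcal F(n,\kappa_0,T_02^J)$ such that each of the first $2^Jm$ evaluated points satisfies*

$$\|\nabla f(x)\|>1\qquad\text{or}\qquad\|\nabla^2f(x)-H\oplus0\|\le\eta\ \text{ for some }H\in\mathcal H.$$

*Proof.* We construct an adversary for each level $j\le J$. It answers $2^jm$ successive queries, and then names a smooth function $f$.

Put $u_j=u_02^{j/10}$. There will be numbers $A_j,E_j,\tau_j$ and a function $W_j\ge0$ with $W_j(0)=0$, all independent of the queries, for which the following hold.

- **(a)** The function $f$ agrees with all answers, and each answer is at least $-A_j$.
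- **(b)** $W_j-E_j\le f\le W_j$.
- **(c)** Each of $E_j/u_j^{10}$, $[f]_1/u_j^5$, $[f]_2$, and $[f]_3$ is at most $M_0+\tau_j$.
- **(d)** The function $f$ is $(A_j+2u_j^9,\tau_j)$-guarded.

The constant $M_0\ge1$ comes from level zero and depends only on $K$. Take $M=2(M_0+1)$ in Lemma 5.3, and set

$$\tau_0=\eta/2,\qquad\tau_{j+1}=\tau_j+2C_*/u_j.$$

Since $\sum_j1/u_j\le15/u_0$, a sufficiently large $u_0=u_0(K,\eta)\ge6$ ensures that $\tau_j\le\eta$ for all $j$.

*Level zero.* Fix a smooth function $v$ on $[0,\infty)$ such that $v(t)=t^4$ for $t\le2$, $v'\ge4$ on $[1,\infty)$, and $v'$ is constant on $[3,\infty)$. For $P$ as in Definition 5.2, put

$$\phi(z)=Bv(\|z\|)+\omega(\|z\|-1)P(z)-2K,\qquad f(x)=u_0^{10}\phi(x/u_0^5).$$

The middle term of $\phi$ has absolute value at most $2K$, and its first three derivatives are $O(K)$. Choose $B=B(K)$ so that the radial derivative of $\phi$ is at least one wherever $\|z\|\ge1$.

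The adversary answers with $P_0$ in place of $P$. Afterward it selects $P$ to agree with $P_0$ at the scaled query points. Properties (a)–(c) hold for a suitable $M_0(K)$, with

$$A_0=2Ku_0^{10},\qquad E_0=4Ku_0^{10},\qquad W_0(x)=u_0^{10}Bv(\|x\|/u_0^5).$$

To check (d), suppose that $\|\nabla f(x)\|\le1/2$ and $f(x)>-A_0-2u_0^9$. Then $z=x/u_0^5$ satisfies

$$\|\nabla\phi(z)\|\le1/u_0,\qquad\|z\|<1,\qquad P(z)+B\|z\|^4>-2/u_0.$$

If $P$ has degree $k\in\{1,2\}$, Euler's identity gives

$$(4-k)B\|z\|^4=z^T\nabla\phi(z)-k\big(P(z)+B\|z\|^4\big)\le5/u_0.$$

Thus $z$ is as small as we please when $u_0$ is large. If $P$ is linear, then $\|\nabla\phi(z)\|\ge1-4B\|z\|^3>1/2$, which is a contradiction. If $P$ is quadratic, then $\|\nabla^2f(x)-H\|\le12B\|z\|^2\le\eta/2$. This proves (d).

*From level $j$ to level $j+1$.* Write $u=u_j$, and add variables $y,y'\in\mathbb R^{d_j}$. The choice of $d_j$ gives

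$$(u/3)^{d_j}\ge2^{(j+10)d_j/10}>2^{j+1}m.$$

By comparison of volumes, given any $2^{j+1}m$ points of $\mathbb R^{d_j}$, some point of norm at most $u^7$ has distance at least $3u^6$ from all of them.

For each of the first $2^jm$ queries $(x,y,y')$, pass $x$ to a level $j$ adversary and add $\rho(y)+\rho(y')$ to its answer. Let $f$ be the function that it then names. Choose $y_*$ as above, away from the $y$-components of these queries.

For the next $2^jm$ queries, use a fresh level $j$ adversary, whose eventual function we call $\tilde f$. Put $g=\tilde f-E_j$. By (b), $0\le f-g\le2E_j\le Mu^{10}$. Let $F$ be given by Lemma 5.3 for $f,g,A_j,y_*$, and answer $F(x,y)+\rho(y')$. This answer is available when the query arrives, because it involves $\tilde f$ only through $\tilde f(x)$.

Set $A_{j+1}=A_j+E_j+u^7$. By statement 2 of the lemma, $F+\rho(y')$ also agrees with the first group of answers. By statements 1 and 2, $F\ge-A_{j+1}$ at all queries. Since $g$ is $(A_j+E_j+2u^9,\tau_j)$-guarded, statement 4 shows that $F$ is $(A_{j+1}+u^9,\tau_j+C_*/u)$-guarded.

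Now choose $y_*'$ away from the $y'$-components of all $2^{j+1}m$ queries. Apply Lemma 5.3 again, to $F$, $F-4u^9$, $A_{j+1}$, and $y_*'$. Statement 3 of the first application supplies the derivative hypotheses. The adversary names the resulting function $G$.

At every query $G=F+\rho(y')$, which proves (a). Statement 1, used twice, proves (b) with

$$W_{j+1}=W_j+\rho(y)+\rho(y'),\qquad E_{j+1}=2E_j+8u^9.$$

Since $E_{j+1}/u_{j+1}^{10}=E_j/u^{10}+4/u$, statement 3 and $C_*\ge2$ give (c). Finally, statement 4 shows that $G$ is $(A_{j+1}+5u^9,\tau_{j+1})$-guarded. As $5u^9\ge2u_{j+1}^9$, this proves (d).

*Conclusion.* At level $J$ the function is defined on $\mathbb R^n$, and (b) gives $f(0)-\inf f\le E_J\le Mu_0^{10}2^J$. Replace $f(x)$ by $M^2f(x/M)$, scaling the queries and answers accordingly. This preserves the Hessian values and makes the Hessian 1-Lipschitz. It also multiplies gradients by $M\ge2$. Properties (a) and (d) now give the result, with $\kappa_0=M$ and $T_0=M^3u_0^{10}$. ∎

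The added variables contribute a few eigenvalues near zero. To allow for them, let $\mathcal N_{\eta,d}(\lambda)$ be the set of spectra obtained as follows: set at most $d$ of $\lambda_2,\dots,\lambda_n$ to zero, change every entry by at most $\eta$, and sort. We can now state the second main result.

**THEOREM 5.5.** *For $K\ge1$ and $0<\eta\le1$ there are $c,C>0$ with the following property. Suppose that*

$$n,\kappa,T\ge C,\qquad C(\log T+\log^2n)\le d\le cn.\tag{5.4}$$

*Then every spectrum $\lambda\in[-K,K]^n$ with $\lambda_1<-2\eta$ satisfies*

$$c\,n\big(1+r_{\eta/24}(\lambda)\big)T\ \le\ N\big(\mathcal N_{\eta,d}(\lambda)\big)\ \le\ C'n\big(1+d+r_{4\eta}(\lambda)\big)T,$$

*where $C'$ depends only on $\kappa$ and $\eta$. Moreover, $N(U)\ge cnT$ for every set $U$.*

*Proof.* For small $c$, each $\mu\in\mathcal N_{\eta,d}(\lambda)$ satisfies $\mu_1<-\eta$ and

$$\bar\mu\le\bar\lambda+\eta+Kd/n\le\bar\lambda+2\eta.$$

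Hence $r_\eta(\mu)\le d+r_{4\eta}(\lambda)$, and Theorem 5.1 gives the upper bound.

For the lower bound, take $\kappa_0,T_0$ from Proposition 5.4 with bound $K+1$ and tolerance $\eta/2$. Put

$$J=\lfloor\log_2(T/T_0)\rfloor,\qquad D=D(n,J),\qquad p=n-D,\qquad r=r_{\eta/24}(\lambda).$$

By (5.3) and (5.4), we may assume that $\kappa\ge\kappa_0$, $0\le J<n$, and $D\le d\le n/4$.

Delete $D$ entries of $\lambda$, retaining $\lambda_1$ and at least half of the $r$ counted entries. Call the result $\lambda^\circ$. The mean changes by at most $2KD/p\le\eta/24$, and so $r_{\eta/12}(\lambda^\circ)\ge r/2$. By Proposition 4.5, the set

$$\mathcal H=\{H\in\mathbb S^p:\ \|\lambda(H)-\lambda^\circ\|_\infty\le\eta/2\}$$

withstands $\lfloor c_1pr/2\rfloor$ evaluations, where $c_1=c_1(K,\eta)\le1$. Using linear functions, it also withstands $p-1$ evaluations. Let $m$ be the larger of these two numbers. Then $c_2n(1+r)\le m\le n^2$ for some $c_2(K,\eta)>0$.

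Suppose that a method uses fewer than $2^Jm$ evaluations, and regard its output as one further query. By Proposition 5.4, there is an admissible $f$ for which the output either has gradient norm greater than one, or has Hessian within $\eta/2$ of some $H\oplus0$ with $H\in\mathcal H$. In the latter case its spectrum belongs to $\mathcal N_{\eta,d}(\lambda)$. The method fails in both cases, and $2^Jm\ge mT/(2T_0)$.

The last assertion follows in the same way, with $\mathcal H=\emptyset$ and $m=p-1$. ∎

For several natural conditions, the differences in tolerance disappear and the orders match exactly.

**COROLLARY 5.6.** *Fix $t\in(0,1)$. There are $c,C>0$, depending only on $t$, such that the following hold for fixed $\kappa\ge C$, all $n\ge C$, and $C\le T\le e^{cn}$. The implied constants depend only on $t$ and $\kappa$.*

1. *If $U=\{\mu:\bar\mu<-1\}$, then $N(U)=\Theta(nT)$.*
2. *If $U$ consists of the spectra whose smallest $\lceil tn\rceil$ entries have mean below $-1$, then $N(U)=\Theta(n^2T)$.*
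3. *If $U=\{\mu:\mu_1<-1,\ r_{1/4}(\mu)\le r\}$ and $C(\log T+\log^2n)\le r\le n$, then $N(U)=\Theta(nrT)$.*

*Proof.* The upper bounds follow from Theorem 5.1. In the first case $r_{1/2}$ vanishes on $U$, and in the second we use $r=n$.

The first lower bound is the last assertion of Theorem 5.5. For the other two, take $\eta=1/4$ and the least integer $d$ allowed by (5.4).

For statement 2, put $k=\lfloor(1-t)n/3\rfloor$ and $K=12/(1-t)$. Let $\lambda$ have $k$ entries equal to $-K$, $k$ entries equal to $K$, and all others zero. Then $r_{\eta/24}(\lambda)\ge n/3$. We may assume that $Kk/n\ge3$ and $d\le k/4$. For every member of $\mathcal N_{\eta,d}(\lambda)$, the mean of the smallest $\lceil tn\rceil$ entries is at most $-3Kk/(4n)+\eta\le-2$. Thus $\mathcal N_{\eta,d}(\lambda)\subset U$, and Theorem 5.5 applies.

For statement 3, let $\lambda$ have $s$ zero entries, where $r/4\le s\le r/2$ and $n-s$ is even. Divide the other entries equally between $-2$ and $2$. We may assume that $d\le\min(r/2,n/8)$. Every $\mu\in\mathcal N_{\eta,d}(\lambda)$ then satisfies $\mu_1<-1$, $\bar\mu\le1/2$, and $r_{1/4}(\mu)\le s+d\le r$. Since $r_{\eta/24}(\lambda)=s$, Theorem 5.5 again applies. ∎

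## 6. Concluding Remarks

The negative trace class of [1] is the first case of a general rule: the cost of a saddle point is governed by the eigenvalues between zero and their mean. For deterministic methods in large dimension, with fixed tolerance and Hessian bound, we have shown the following.

- A saddle with no eigenvalue in or near that interval can be left at the cost of a constant number of polls, even when its trace is positive (Lemma 4.3).
- Each eigenvalue in the interval adds order $n$ evaluations, whatever the method and whatever the rest of the spectrum (Theorem 4.6).
- Under (5.4), and allowing $d$ eigenvalues to be set to zero, this cost can be imposed order $T$ times in one run (Theorem 5.5).
- In the same regime, the approximate trace condition has the same order of cost as first order stationarity. Omitting any fixed positive fraction of the largest eigenvalues from the average raises the cost by a factor of order $n$ (Corollary 5.6).

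Three gaps remain. The upper and lower counts can differ when many eigenvalues lie within a few tolerances of an endpoint of the interval. The dependence on $\kappa/\eta$ is not determined. Finally, the lower bound for complete runs requires $n$ to be at least of order $\log T$, so it does not cover fixed $n$ with $T\to\infty$.
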